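# Convex Clustering with Norm Regularizers: Optimal Separation and the Limits of Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex clustering finds clusters by solving a strongly convex problem with a fusion penalty. For the uniformly weighted sum-of-norms (SON) model, Sun, Toh and Yuan (2021) guarantee perfect recovery of clusters of arbitrary sizes when the centroids are more than $n-1$ cluster diameters apart, where $n$ is the number of points. That model needs linear separation even for two clusters. In this paper, we determine how far another penalty can improve the guarantee. Among all data-independent seminorms, tuned from a bound on the cluster diameter, the optimal separation for at most $K$ clusters lies between
$$\frac{(\ln n-1)^{K-1}}{(K-1)!}\qquad\text{and}\qquad\frac{(\ln n+8K)^{K-1}}{(K-1)!}$$
diameters, in every dimension. Thus for fixed $K$ an exponential improvement is possible, and its leading constant is known exactly. For $K\ge1+\log_2n$, the bound $n-1$ is optimal within a factor of three. We also show that a symmetric seminorm needs separation of order at least $\ln n/\ln\ln n$ for five clusters, even with the best tuning parameter for each data set. Finally, we give a strongly convex model with a non-homogeneous penalty that succeeds at any separation above two diameters. No method can lower this constant as $n\to\infty$.

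## 1. Introduction

Let $A=[\mathbf a_1,\dots,\mathbf a_n]\in\mathbb R^{d\times n}$ be a data matrix. Convex clustering (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011) solves
$$\min_{X\in\mathbb R^{d\times n}}\ \tfrac12\|X-A\|^2+\gamma R(X)\tag{1}$$
and groups two observations when their columns in the solution agree. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. The SON model uses
$$R(X)=\sum_{i<j}\|\mathbf x_i-\mathbf x_j\|_p,\tag{2}$$
and its weighted version multiplies each term by some $w_{ij}\ge0$.

Recovery guarantees compare the smallest distance $\Delta$ between cluster centroids with a bound $D$ on the cluster diameters. Zhu et al. (2014) treated two clusters. For $K$ clusters of arbitrary sizes, the theorem of Panahi et al. (2017) applies when $\Delta\ge n\sqrt K D$. Sun, Toh and Yuan (2021) removed the factor $\sqrt K$, allowed every $p$, and covered general weights. For (2), their theorem applies when $\Delta>(n-1)D$.

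The remaining factor $n$ is a real defect of (2). A parameter large enough to fuse a small cluster also lets a large cluster absorb it from far away. A sharper analysis can therefore improve only the constant. However, (1) remains strongly convex for any seminorm $R$, and a better seminorm might avoid the defect. We determine how much can be gained in this way. Our contributions are as follows.

1. We find the best separation that any data-independent seminorm can guarantee when $\gamma$ is set from $D$. For at most $K$ clusters, with $K$ fixed, it is
$$(1+o(1))\,\frac{(\ln n)^{K-1}}{(K-1)!}\,D .$$
The lower bound assumes neither symmetry nor a pairwise form. The upper bound comes from a new regularizer.

2. We prove that searching the whole clustering path does not make the required separation bounded, for any seminorm with the symmetries of (2).

3. We show that these obstructions come from homogeneity. A data-independent convex penalty recovers every partition with $\Delta>2D$, whatever the number and sizes of the clusters.

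Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 proves the main theorem. Section 5 contains the second and third results, and Section 6 concludes.

## 2. Related Work

Chiquet et al. (2017) characterized fusion in the SON model, and Jiang et al. (2020) applied this to Gaussian mixtures. Nguyen and Mamitsuka (2021) showed that SON clusters lie in disjoint balls. Dunlap and Mourrat (2024) showed that the model fails to separate nearby balls. These limitations concern the particular penalty (2). Bach (2011) studied other penalties that fuse coordinates, built from submodular functions. We know of no earlier lower bound for all seminorms, and of no earlier data-independent seminorm with a polylogarithmic guarantee for clusters of arbitrary sizes.

A different remedy is to adapt the penalty or the embedding to the data (Sun et al., 2021; Dunlap and Mourrat, 2022; Jiang et al., 2023). For example, take $w_{ij}=1$ for pairs within distance $D$ and $w_{ij}=0$ otherwise. The weighted theorem of Sun et al. then gives recovery for $\Delta>3D$. Our lower bounds do not apply to such data-dependent choices. Semidefinite relaxations of K-means (Peng and Wei, 2007; Li et al., 2020) also have recovery guarantees. They inherit the sensitivity of K-means to unequal sizes: its objective can prefer splitting a large cluster to isolating one point unless $\Delta$ is of order $\sqrt nD$.

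Our proof reduces recovery to the total distance that a vector can travel under repeated averaging. Related quantities appear in Chazelle's (2011) $s$-energy and in the study of branching programs. Braverman et al. (2014) bounded such a quantity for regular programs, using the sum of pairwise distances as a potential. In the coin problem, each additional state of a program gains a logarithmic factor in the program's length (Brody and Verbin, 2010; Steinberger, 2013). That phenomenon suggested our lower bound. Our averaging sequences have unbounded length, so the upper bound requires a different argument.

The model in Section 5.2 uses a concave fusion term, as Ma and Huang (2017) do. It also uses the known device of offsetting concavity by the quadratic loss (Blake and Zisserman, 1987; Selesnick and Bayram, 2014). The new ingredient is a maximization over the weights.

## 3. Preliminaries and Notation

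Fix $n\ge3$, $d\ge1$, and conjugate indices $p,q\in[1,\infty]$. As in Sun et al. (2021), distances in the data are measured in the $q$-norm.

For a partition $\mathcal V=\{V_1,\dots,V_m\}$ of $\{1,\dots,n\}$, let $n_\alpha=|V_\alpha|$ and let $\mathbf a^{(\alpha)}$ be the mean of the points indexed by $V_\alpha$. Put
$$D(A,\mathcal V)=\max_\alpha\max_{i,j\in V_\alpha}\|\mathbf a_i-\mathbf a_j\|_q,\qquad \Delta(A,\mathcal V)=\min_{\alpha\ne\beta}\|\mathbf a^{(\alpha)}-\mathbf a^{(\beta)}\|_q,$$
with $\Delta=\infty$ if $m=1$. The solution of (1) is denoted by $\mathrm{Prox}_{\gamma R}(A)$.

**Definition 1.** (a) A matrix $X$ *perfectly recovers* $\mathcal V$ if $\mathbf x_i=\mathbf x_j$ exactly when $i$ and $j$ lie in the same block.

(b) A seminorm $R$ on $\mathbb R^{d\times n}$ *has ratio $\rho$ for $K$ clusters* if the following holds for all $A$ and all $D>0$. Whenever $\mathcal V$ has at most $K$ blocks, $D(A,\mathcal V)\le D$ and $\Delta(A,\mathcal V)>\rho D$, the matrix $\mathrm{Prox}_{DR}(A)$ perfectly recovers $\mathcal V$.

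(c) The number $\rho_K(n)$ is the infimum of these ratios over all seminorms.

The seminorm may depend on $n,d,q$ and $K$. Since it can be rescaled, every rule $\gamma=cD$ is covered. Since $\mathrm{Prox}_{DR}(A)=D\,\mathrm{Prox}_R(A/D)$, it suffices to consider $D=1$.

We use two standard facts. First, $X=\mathrm{Prox}_R(A)$ if and only if $A-X\in\partial R(X)$. Second, $Y\in\partial R(X)$ if and only if $\langle Y,X\rangle=R(X)$ and $\langle Y,Z\rangle\le R(Z)$ for all $Z$.

Let $\Pi_{\mathcal V}$ be the symmetric $n\times n$ matrix that averages over each block, and define
$$\mathcal L_{\mathcal V}=\{X: X\Pi_{\mathcal V}=X\},\qquad \mathcal E_{\mathcal V}=\{E: E\Pi_{\mathcal V}=0,\ D(E,\mathcal V)\le1\},\qquad \sigma_{\mathcal V}(X)=\max_{E\in\mathcal E_{\mathcal V}}\langle E,X\rangle .$$
We write $e_i$ for the coordinate vectors, $\mathbf 1_T$ for the indicator of a set $T$, and $H_m=1+\frac12+\dots+\frac1m$, with $H_0=0$.

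**Definition 2.** The *averaging length* of a vector $v$ is
$$\ell_K(v)=\sup\sum_{t=1}^N\tfrac12\|v_{t-1}-v_t\|_1 .$$
The supremum is over all finite sequences $v_0=v$, $v_t=\Pi_{\mathcal V_t}v_{t-1}$, in which each $\mathcal V_t$ has at most $K$ blocks.

This quantity is absolutely homogeneous. It is unchanged by permuting the entries or adding a constant to all of them.

**Proposition 3.** Write $\Pi=\Pi_{\mathcal V}$.

(a) If $\|u\|_q=1$ and $v=X^Tu$, then $\sigma_{\mathcal V}(X)\ge\frac12\|v-\Pi v\|_1$.

(b) For all $u\in\mathbb R^d$ and $v\in\mathbb R^n$, we have $\sigma_{\mathcal V}(uv^T)\le\frac12\|u\|_p\|v-\Pi v\|_1$.

*Proof.* For (a), take $E=u(\mathbf 1_T-\Pi\mathbf 1_T)^T$ with $T=\{i:v_i>(\Pi v)_i\}$. For (b), note that $\langle E,uv^T\rangle=\langle E^Tu,v-\Pi v\rangle$. On each block, the first vector varies by at most $\|u\|_p$ and the second sums to zero. ∎

## 4. Optimal Recovery Guarantee for Norm Regularizers

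We first recall the guarantee for the SON model. We then state and prove the optimal guarantee over all seminorms.

### 4.1 The Guarantee for the SON Model

**Theorem 4** (Sun et al., 2021, uniform weights). The solution of (1) with penalty (2) perfectly recovers $\mathcal V$ if
$$\max_\alpha\max_{i,j\in V_\alpha}\frac{\|\mathbf a_i-\mathbf a_j\|_q}{n_\alpha}\ \le\ \gamma\ <\ \min_{\alpha\ne\beta}\frac{\|\mathbf a^{(\alpha)}-\mathbf a^{(\beta)}\|_q}{2n-n_\alpha-n_\beta}.$$

A singleton has diameter zero, so $\gamma=D/2$ always satisfies the left inequality. Hence half of (2) has ratio $n-1$ for every $K$.

No choice of $\gamma$ avoids the linear growth. On a coordinate axis, take one cluster $\{-\frac12,\frac12\}$ and another made of $n-2$ copies of $\Delta>0$. By symmetry the solution stays on that axis. Suppose it recovers the two clusters, with values $x'$ and $x''$. Subtracting the optimality conditions of the first two points gives $\gamma\ge\frac12$. Averaging the conditions over each cluster gives $\Delta=x''-x'+\gamma n\,\mathrm{sign}(x''-x')$. Therefore $\Delta>n/2$.

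### 4.2 The Main Theorem and a Reduction to Averaging

**Theorem 5.** For all $n\ge3$, $K\ge2$, $d\ge1$ and $q\in[1,\infty]$,
$$\max\left\{\frac{(\ln n-1)^{K-1}}{(K-1)!},\ \frac{n}{2+(n-2)2^{1-K}}\right\}\ \le\ \rho_K(n)\ \le\ \frac{(\ln n+8K)^{K-1}}{(K-1)!}.$$

The proof occupies the rest of this section. Its starting point is the inequality
$$R(X)\ \ge\ R(X\Pi_{\mathcal V})+\sigma_{\mathcal V}(X)\qquad\text{for all $X$ and all $\mathcal V$ with at most $K$ blocks.}\tag{3}$$

**Lemma 6.** Let $R$ be a seminorm.

(a) If $R$ has a finite ratio for $K$ clusters, then (3) holds.

(b) If (3) holds and $R(u(e_i-e_j)^T)\le\rho\|u\|_p$ for all $u,i,j$, then $R$ has ratio $\rho$ for $K$ clusters.

*Proof.* Fix $\mathcal V$ with at most $K$ blocks, and write $\Pi=\Pi_{\mathcal V}$.

(a) Let $E\in\mathcal E_{\mathcal V}$, and let $U\in\mathcal L_{\mathcal V}$ take distinct values on distinct blocks. For large $\lambda$, the data $\lambda U+E$ satisfy the hypotheses of Definition 1(b) with $D=1$. So $X_\lambda=\mathrm{Prox}_R(\lambda U+E)$ lies in $\mathcal L_{\mathcal V}$.

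The matrix $Y_\lambda=\lambda U+E-X_\lambda$ belongs to $\partial R(X_\lambda)=\partial R(X_\lambda/\lambda)$. Subgradients of a seminorm are bounded, so $X_\lambda/\lambda\to U$. If $Z\Pi=0$, then $\langle Y_\lambda,Z\rangle=\langle E,Z\rangle$, and hence
$$R(X_\lambda/\lambda+Z)\ge R(X_\lambda/\lambda)+\langle E,Z\rangle .$$
Letting $\lambda\to\infty$ and maximizing over $E$ gives (3) for $X=U+Z$. Such matrices are dense, so (3) follows by continuity.

(b) Let $A=\bar A+E$ with $\bar A=A\Pi$ and $E\in\mathcal E_{\mathcal V}$. Let $X^*$ minimize $\psi(X)=\frac12\|X-\bar A\|^2+R(X)$ over $\mathcal L_{\mathcal V}$. For any $X$, put $Z=X-X\Pi$. By (3),
$$\tfrac12\|X-A\|^2+R(X)\ \ge\ \psi(X\Pi)+\tfrac12\|Z-E\|^2+\langle E,Z\rangle\ \ge\ \psi(X^*)+\tfrac12\|E\|^2,$$
with equality at $X=X^*$. Thus $\mathrm{Prox}_R(A)=X^*$.

The same argument with $E=0$ shows that $Y=\bar A-X^*$ belongs to $\partial R(X^*)$. Testing $Y$ against $u(e_i-e_j)^T$ gives $\|\mathbf y_i-\mathbf y_j\|_q\le\rho$. If $X^*$ took the same value on $V_\alpha$ and $V_\beta$, we would get $\|\mathbf a^{(\alpha)}-\mathbf a^{(\beta)}\|_q\le\rho$. This is excluded when $\Delta(A,\mathcal V)>\rho$. ∎

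**Proposition 7.** For $K\ge2$, with averaging lengths taken in $\mathbb R^n$,
$$\frac n{n-1}\,\ell_K(e_1)\ \le\ \rho_K(n)\ \le\ \ell_K(e_1-e_2).$$

*Proof.* Define
$$R_K(X)=\sup\sum_{t=1}^N\sigma_{\mathcal V_t}(X_{t-1}),\qquad X_0=X,\quad X_t=X_{t-1}\Pi_{\mathcal V_t},\tag{4}$$
where the supremum is over finite sequences of partitions with at most $K$ blocks. Iterating (3) shows that every seminorm with a finite ratio dominates $R_K$. Such a seminorm exists by Theorem 4, so $R_K$ is finite. As a supremum of seminorms, it is a seminorm. It satisfies (3), because any partition can be placed at the front of a sequence. Proposition 3 gives
$$R_K(uv^T)\le\|u\|_p\,\ell_K(v),\qquad\text{and}\qquad R_K(X)\ge\ell_K(X^Tu)\ \text{ if }\|u\|_q=1 .$$
The first inequality and Lemma 6(b) prove the upper bound.

For the lower bound, let $R$ have ratio $\rho$, and take $\Delta>\rho$ and $\|u\|_q=1$. Consider
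$$A=\Delta\,u\,(e_1-\tfrac1n\mathbf 1)^T,\qquad\mathcal V=\{\{1\},\{2,\dots,n\}\}.$$
Then $X=\mathrm{Prox}_R(A)$ recovers $\mathcal V$. In particular $X\ne0$, and $X^Tu$ is $te_1$ plus a constant vector for some real $t$. Therefore
$$|t|\,\ell_K(e_1)\le R_K(X)\le R(X)=\langle A-X,X\rangle<\langle A,X\rangle=\Delta(1-\tfrac1n)\,t .$$
This forces $t>0$ and $\Delta>\frac n{n-1}\ell_K(e_1)$. Now let $\Delta$ decrease to $\rho$. ∎

### 4.3 The Lower Bound

For $m\ge2$, let $b_K(m)=\ell_K(e_1)/(m-1)$, with $e_1\in\mathbb R^m$. Then $b_1(m)=1/m$, and Proposition 7 gives $\rho_K(n)\ge n\,b_K(n)$.

**Lemma 8.** For $K\ge2$ and $n\ge2$, we have $b_K(n)\ge\frac1{n-1}\sum_{m=2}^nb_{K-1}(m)$.

*Proof.* Let $z_m=\frac1m\mathbf 1_{\{1,\dots,m\}}\in\mathbb R^n$. We move from $z_1=e_1$ to $z_n$ in stages, passing from $z_{m-1}$ to $z_m$ at stage $m$.

The first $m$ entries of $z_{m-1}$ form the vector $(\mathbf 1-e_m)/(m-1)$. Its averaging length with $K-1$ blocks is $b_{K-1}(m)$. Apply a nearly optimal sequence to these entries, and finish by averaging all $m$ of them. Throughout the stage, keep the remaining zero entries, if any, as one extra block. Each partition has at most $K$ blocks, and the stage ends at $z_m$. Adding the lengths of the stages proves the claim. ∎

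Two inductions on $K$ now give
$$n\,b_K(n)\ge\frac{(H_n-1)^{K-1}}{(K-1)!},\qquad b_K(n)\ge\frac1{2+(n-2)2^{1-K}}.\tag{5}$$
Both are equalities for $K=1$. For the first, Lemma 8 and a comparison with a Riemann sum yield
$$n\,b_K(n)\ge\sum_{m=2}^n\frac1m\,\frac{(H_m-1)^{K-2}}{(K-2)!}\ge\int_0^{H_n-1}\frac{x^{K-2}}{(K-2)!}\,dx .$$
For the second, apply Jensen's inequality in Lemma 8, noting that the mean of $m-2$ over $2\le m\le n$ is $(n-2)/2$. Since $H_n\ge\ln n$, (5) proves the lower bound in Theorem 5.

### 4.4 The Upper Bound

We construct a seminorm that drops by at least the length of each averaging step. For integers $K,s,k,l\ge1$, define
$$c_K(s)=\frac{(H_{s-1}+7K)^{K-1}}{(K-1)!},\qquad\theta_K(s)=\sum_{j=2}^s\frac{c_K(j)}{j-1},$$
$$J_K(k,l)=\theta_K(k+l)-\theta_K(\min\{k,l\})+4c_K(k+l),\qquad w_K(k,l)=\frac{J_K(k,l)}{k+l}.$$
The function $c_K$ is nondecreasing and at least $1$. When $K$ is fixed, we omit it from the subscripts.

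**Lemma 9.** Let $k,l\ge1$ and $s=k+l$.

(a) $4c(s)\le J(k,l)\le c_{K+1}(s)-2c(s)$.

(b) If $l\ge2$, then $(k+1)\,w(k+1,l-1)-k\,w(k,l)>\dfrac{c(l)}{l-1}$.

(c) If $k\ge2$, then $\delta:=w(k-1,l)-w(k,l)$ satisfies $\delta\ge0$ and $\dfrac{c(k)}{k-1}-l\delta\le\dfrac{2c(s)}{s-1}$.

*Proof.* Put $L_j=H_{j-1}+7K$, so that $L_j-L_{j-1}=1/(j-1)\le1$.

(a) The left inequality is immediate. For the right one, it suffices to show $\theta(s)+6c(s)\le c_{K+1}(s)$. This follows from
$$\theta(s)\le\int_{L_1}^{L_s}\frac{(x+1)^{K-1}}{(K-1)!}\,dx\le\frac{(L_s+1)^K}{K!},\qquad c_{K+1}(s)=\frac{(L_s+7)^K}{K!}\ge\frac{(L_s+1)^K}{K!}+6c(s).$$

(b) Let $M=(k+1)J(k+1,l-1)-kJ(k,l)$. We need $M>s\,c(l)/(l-1)$. There are three cases.

- If $l\le k$, then $J(k+1,l-1)=J(k,l)+c(l)/(l-1)$. So $M\ge4c(s)+s\,c(l)/(l-1)-c(l)$, which suffices.
- If $l=k+1$, the two values of $J$ agree. So $M\ge4c(s)$, while $s/(l-1)\le3$.
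- If $l\ge k+2$, then $J(k,l)=J(k+1,l-1)+c(k+1)/k$. So $M\ge3c(s)$, while $s/(l-1)\le2$.

(c) We first note that
$$\frac{c(s)}{c(s-1)}=\Big(1+\frac1{(s-1)L_{s-1}}\Big)^{K-1}\le e^{1/(7(s-1))}\le1+\frac1{2(s-1)}.\tag{6}$$
Let $g(s,j)=(\theta(s)-\theta(j)+4c(s))/s$. For $j\le s-1$, the inequality $g(s-1,j)\ge g(s,j)$ is equivalent to
$$\theta(s-1)-\theta(j)+4c(s-1)\ \ge\ c(s)+4(s-1)\big(c(s)-c(s-1)\big).$$
This holds because, by (6), the right side is at most $\frac72c(s-1)$.

If $k>l$, then $\delta=g(s-1,l)-g(s,l)\ge0$, and $2(k-1)\ge s-1$ gives the second claim. If $k\le l$, then
$$\delta=g(s-1,k-1)-g(s,k)\ge g(s-1,k-1)-g(s-1,k)=\frac{c(k)}{(k-1)(s-1)}.$$
Hence $c(k)/(k-1)-l\delta\le c(k)/(s-1)$. ∎

We now define $\Phi_K(v)$ for a vector $v$ indexed by any finite set $S$ of size $s$. For $s=1$, set $\Phi_K=0$. For $s\ge2$, set
$$\Phi_1(v)=\frac1s\sum_{i<j}|v_i-v_j|,\qquad\Phi_{K+1}(v)=\max_{\emptyset\ne T\subsetneq S}F_T(v),\tag{7}$$
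where, with $T^c=S\setminus T$, $k=|T|$ and $l=|T^c|$,
$$F_T(v)=w_K(k,l)\,C_T(v)+\Phi_K(v_T)+\Phi_K(v_{T^c}),$$
$$C_T(v)=\sum_{i\in T}\sum_{j\in T^c}(v_i-v_j)=l\sum_{i\in T}v_i-k\sum_{j\in T^c}v_j .$$
By induction, $F_{T^c}(-v)=F_T(v)$, and each $\Phi_K$ is a permutation-invariant seminorm that vanishes on constants.

**Proposition 10.** For every $K\ge1$ and every $v\in\mathbb R^S$ with $s\ge2$, the following hold.

(A) For each $i\in S$,
$$\Phi_K(v)\le\Phi_K(v_{S\setminus\{i\}})+\frac{c_K(s)}{s-1}\sum_{j\in S}|v_j-v_i|.$$

(B) For each partition $\mathcal V$ of $S$ with at most $K$ blocks,
$$\Phi_K(v)\ge\Phi_K(\Pi_{\mathcal V}v)+\tfrac12\|v-\Pi_{\mathcal V}v\|_1.$$

*Proof.* For $K=1$, (A) is immediate from (7). Part (B) follows by summing $|v_i-\bar v|\le\frac1s\sum_j|v_i-v_j|$ over $i$, where $\bar v$ is the mean. Note also that (B) is trivial for $s=1$.

Assume both statements for $K$ and all sizes. Applying (A) to $e_i$ gives $\Phi_K(e_i)\le c(s)$. Consequently, on every index set of size at most $s$,
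$$|\Phi_K(v)-\Phi_K(v')|\le c(s)\,\|v-v'\|_1.\tag{8}$$
Call $T$ *optimal* for $v$ if it attains the maximum in (7).

**(1a) If $T$ is optimal, then $v_i\ge v_j$ for all $i\in T$ and $j\in T^c$.** Otherwise, exchange $i$ and $j$. The first term of $F_T$ increases by $J(k,l)(v_j-v_i)\ge4c(s)(v_j-v_i)$. By (8), the other two terms together decrease by at most $2c(s)(v_j-v_i)$. This contradicts optimality.

**(1b) If $v$ is not constant and $T$ is optimal, then $T$ contains every index of a largest entry and no index of a smallest entry.** By the symmetry $v\mapsto-v$, it suffices to prove the first assertion. Translate $v$ so that its largest entry is $0$, and suppose $v_i=0$ for some $i\in T^c$. By (1a), $v_T=0$. Hence $l\ge2$ and $C_T(v)=k\|v\|_1$. Applying (A) to $v_{T^c}$ gives
$$F_{T\cup\{i\}}(v)-F_T(v)\ \ge\ \Big[(k+1)w(k+1,l-1)-k\,w(k,l)-\frac{c(l)}{l-1}\Big]\|v\|_1 .$$
This is positive by Lemma 9(b), a contradiction.

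**(2) Statement (B) holds for $K+1$.** Let $\mathcal V$ have at most $K+1$ blocks, and put $z=\Pi_{\mathcal V}v$. By continuity, we may assume that $z$ takes distinct values on distinct blocks.

Let $T$ be optimal for $z$. By (1a), it splits at most one block, say $B$. Permuting indices within $B$ preserves optimality for $z$. We may therefore assume that $T\cap B$ holds the largest entries of $v_B$.

Each of $T$ and $T^c$ meets at most $K$ blocks. This follows from (1b) if $\mathcal V$ has at least two blocks, and is trivial otherwise. Let $z'$ be obtained by averaging $v$ over the common refinement of $\mathcal V$ and $\{T,T^c\}$. Then $C_T(v)=C_T(z')$. Applying (B) on $T$ and on $T^c$ gives
$$F_T(v)\ge F_T(z')+\tfrac12\|v-z'\|_1 .$$

The vector $z'-z$ is supported on $B$, and is zero if no block is split. It is nonnegative on $T$, nonpositive on $T^c$, and sums to zero. So with $\tau=\frac12\|z'-z\|_1$, we have $C_T(z')=C_T(z)+s\tau$. By (8) and Lemma 9(a),
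$$F_T(z')\ge F_T(z)+\big(J(k,l)-2c(s)\big)\tau\ge\Phi_{K+1}(z)+\tau .$$
Since $\Phi_{K+1}(v)\ge F_T(v)$, the last two displays and the triangle inequality prove (B).

**(3a) We have $\Phi_K\le\Phi_{K+1}$.** This is trivial for $s=1$. For $s\ge2$, take $T=\{i\}$ with $v_i$ largest. Since $w(1,s-1)\ge4c(s)/s\ge c(s)/(s-1)$, statement (A) gives $F_T(v)\ge\Phi_K(v)$.

**(3b) Statement (A) holds for $K+1$.** Translate $v$ so that $v_i=0$, and write $v'=v_{S\setminus\{i\}}$. Replacing $v$ by $-v$ if necessary, we may assume that an optimal set $T$ contains $i$. By (1a), $v\le0$ on $T^c$. Put
$$P=\sum_{j\in T}\max\{v_j,0\},\qquad N_1=\sum_{j\in T}\max\{-v_j,0\},\qquad N_2=\sum_{j\in T^c}|v_j| ,$$
so that $\|v\|_1=P+N_1+N_2$.

If $k=1$, then $\Phi_{K+1}(v)=w(1,s-1)N_2+\Phi_K(v')$. The claim follows from (3a) and Lemma 9(a).

Let $k\ge2$ and $T'=T\setminus\{i\}$. By (1a), no negative entry in $T$ is larger in modulus than any entry in $T^c$. Thus $lN_1\le(k-1)N_2$. This implies
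$$C_{T'}(v')=l(P-N_1)+(k-1)N_2\ge lP,\qquad\frac{N_1}{k-1}\le\frac{N_1+N_2}{s-1}.$$
Also $C_T(v)=C_{T'}(v')+N_2$. Applying (A) to $v_T$, and taking $\delta\ge0$ from Lemma 9(c), we obtain
$$\begin{aligned}\Phi_{K+1}(v)-\Phi_{K+1}(v')&\le F_T(v)-F_{T'}(v')\\&\le w(k,l)N_2-\delta\,C_{T'}(v')+\frac{c(k)}{k-1}(P+N_1)\\&\le\frac{J(k,l)+c(s)}{s-1}(N_1+N_2)+\Big(\frac{c(k)}{k-1}-l\delta\Big)P .\end{aligned}$$
By Lemma 9(a) and (c), both coefficients are at most $c_{K+1}(s)/(s-1)$. This completes the induction. ∎

*Proof of the upper bound in Theorem 5.* Summing (B) along an averaging sequence gives $\ell_K\le\Phi_K$. For $v=e_1-e_2\in\mathbb R^n$, every $T$ satisfies $C_T(v)\le n$. Hence (8) and Lemma 9(a) give
$$\Phi_K(e_1-e_2)\le\max_{k+l=n}J_{K-1}(k,l)+2c_{K-1}(n)\le c_K(n).$$
By Proposition 7, $\rho_K(n)\le c_K(n)$. Finally, $H_{n-1}+7K\le\ln n+8K$. ∎

The two halves of the proof describe the same mechanism. In Lemma 8, one block holds the idle points while the others run the best strategy for $K-1$ blocks. In (7), step (1b) ensures that an optimal split leaves at least one whole block on each side. Each additional block thus costs one integration with respect to $\ln n$, which produces both the power and the factorial.

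**Corollary 11.** (a) If $2\le K=o(\sqrt{\ln n})$, and in particular for fixed $K$, then $\rho_K(n)\sim(\ln n)^{K-1}/(K-1)!$.

(b) If $2\le K=o(\ln n)$, then $\rho_K(n)=n^{o(1)}$.

(c) If $K\ge1+\log_2n$, then $n/3\le\rho_K(n)\le n-1$.

*Proof.* The two polylogarithmic bounds in Theorem 5 differ by a factor $\exp(O(K^2/\ln n))$, which gives (a). Part (b) follows from $j!\ge(j/e)^j$. Part (c) combines the second lower bound with Theorem 4. ∎

**Remark 12.** For $q=\infty$, the case paired with $p=1$ in Theorem 4, there is an explicit regularizer with ratio $c_K(n)$. Let $R(X)$ be the sum of $\Phi_K$ over the rows of $X$. It satisfies (3) by Propositions 3(b) and 10(B), and Lemma 6(b) applies. By step (1a), only intervals of a sorted row occur in (7). Dynamic programming therefore evaluates $R$ in $O(dKn^3)$ operations. This covers every $q$ when $d=1$. In general the ratio is attained by (4), for which we make no efficiency claim.

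## 5. Other Tuning Rules and Non-Homogeneous Penalties

Definition 1 ties $\gamma$ to the diameter bound and requires $R$ to be homogeneous. We now relax these two requirements in turn.

### 5.1 Searching the Clustering Path

Call a seminorm *symmetric* if it is invariant under permutations of the columns and sign changes of the rows. Both (2) and (4) are symmetric.

**Theorem 13.** Let $n\ge6$ and $\rho\ge1$, and let $R$ be a symmetric seminorm. Suppose that whenever $\mathcal V$ has at most five blocks, $D(A,\mathcal V)\le1$ and $\Delta(A,\mathcal V)\ge\rho$, there is some $\gamma>0$ for which $\mathrm{Prox}_{\gamma R}(A)$ perfectly recovers $\mathcal V$. Then $(2\rho)^\rho\ge\lfloor n/2\rfloor/2$. In particular, $\rho\ge(1-o(1))\ln n/\ln\ln n$.

*Proof.* By symmetry, data on the first axis have solutions on that axis, so we may take $d=1$. Let $N=\lfloor n/2\rfloor$. For $v\in\mathbb R^N$, write $\hat v=(v,-v)$, with a zero appended if $n$ is odd. Exchanging the two halves and changing all signs preserves $R$, and fixes exactly these vectors. By uniqueness of the solution,
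$$\mathrm{Prox}_{\gamma R}(\hat v)=\hat x,\qquad\text{where } x=\mathrm{Prox}_{\gamma r}(v)\ \text{ and }\ r(v)=\tfrac12R(\hat v).$$

The seminorm $r$ is invariant under permutations and sign changes. It is not identically zero, since otherwise the data in step (1) below could not be recovered. We may therefore normalize $r(e_1)=1$.

Let $\mathcal B=\partial r(0)$. This closed convex set lies in $[-1,1]^N$ and contains $e_1$. Reducing the modulus of any coordinate keeps a point in $\mathcal B$. For $1\le k\le N-1$, define
$$s_k=\max\{s:(1,s\mathbf 1_k,0)\in\mathcal B\}.$$
Below, $y=(v-x)/\gamma$. It maximizes $\langle x,\cdot\rangle$ over $\mathcal B$, so $x_jy_j\ge0$ for every $j$. In particular, $v_j>0$ implies $x_j\ge0$.

**(1) We have $s_k\ge s_{N-1}\ge1/(2\rho)$.** Take $v=(\rho,\frac12\mathbf 1_{N-1})$. Partition $\hat v$ into the two singletons $\pm\rho$ and the remaining points. Recovery forces $x=(x_1,0)$ with $x_1>0$. Then $y_1=1$ and $\gamma=\rho-x_1<\rho$. The other entries of $y$ equal $1/(2\gamma)$, which proves the claim.

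**(2) For $2\le k\le N-1$, we have $s_{k-1}\ge s_k\big(1+\frac1{k\rho}\big)$.** For $\lambda\ge2\rho$, take
$$v=\big(\lambda,\ (\rho+\tfrac1k)\mathbf 1_{k-1},\ \rho+\tfrac1k-1,\ 0\big).$$
Partition $\hat v$ into the singletons $\pm\lambda$, two blocks of size $k$ with centroids $\pm\rho$, and the remaining zeros, if any. Recovery gives $x=(\xi,\zeta\mathbf 1_k,0)$ with $\xi\ge0$ and $\zeta>0$.

The mean of $y_2,\dots,y_{k+1}$ is $\bar y=(\rho-\zeta)/\gamma$. Comparing $y$ with $(1,s_k\mathbf 1_k,0)\in\mathcal B$ gives
$$k\zeta(\bar y-s_k)\ge\xi(1-y_1)\ge0.\tag{9}$$
Thus $\bar y\ge s_k>0$, which implies $\zeta<\rho$ and $\gamma<\rho/s_k$. It follows that
$$y_2=\dots=y_k=\bar y+\frac1{k\gamma}\ge s_k\Big(1+\frac1{k\rho}\Big).$$
Moreover $\xi\ge\lambda-\rho/s_k$, while (9) gives $\xi(1-y_1)\le k\rho$. So $y_1\to1$ as $\lambda\to\infty$. The claim follows because $\mathcal B$ is closed.

**(3) Conclusion.** By Bernoulli's inequality, $1+\frac1{k\rho}\ge(1+\frac1k)^{1/\rho}$. Hence
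$$1\ge s_1\ge\frac1{2\rho}\prod_{k=2}^{N-1}\Big(1+\frac1k\Big)^{1/\rho}=\frac1{2\rho}\Big(\frac N2\Big)^{1/\rho}.\qquad∎$$

### 5.2 A Strongly Convex Model with Optimal Separation

In this subsection $p=q=2$. For nonnegative weights $w=(w_{ij})_{i<j}$, let $L_w$ be the weighted graph Laplacian, and let $\mathcal W=\{w\ge0:L_w\preceq I\}$. Given parameters $\Delta>2D>0$, consider
$$\min_X\ f(X):=\tfrac12\|X-A\|^2+\frac D\Delta\max_{w\in\mathcal W}\sum_{i<j}w_{ij}\,\|\mathbf x_i-\mathbf x_j\|\,\big(\Delta-\|\mathbf x_i-\mathbf x_j\|\big).\tag{10}$$
The penalty does not depend on $A$ or $K$. Evaluating it is a semidefinite program with one $n\times n$ constraint.

**Theorem 14.** (a) The function $f$ is strongly convex with modulus $\kappa=1-2D/\Delta$. If $X^*$ is its minimizer, then $\kappa X^*=\mathrm{Prox}_R(A)$ for a convex function $R$ that does not depend on $A$.

(b) If $D(A,\mathcal V)\le D$ and $\Delta(A,\mathcal V)\ge\Delta$, then $X^*=A\Pi_{\mathcal V}$. Thus (10) returns the partition together with its exact centroids.

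(c) There is a data set with two different two-block partitions, each having diameters at most $D$ and separation at least $(2-2/n)D$.

*Proof.* (a) Let $G(X)$ be the penalty in (10) plus $\frac D\Delta\|X\|^2$. Then
$$G(X)=\max_{w\in\mathcal W}\Big\{D\sum_{i<j}w_{ij}\|\mathbf x_i-\mathbf x_j\|+\frac D\Delta\mathrm{Tr}\big(X(I-L_w)X^T\big)\Big\},$$
which is a maximum of convex functions. Up to a constant, $f(X)=\frac\kappa2\|X\|^2-\langle A,X\rangle+G(X)$. Both claims follow, with $R(Z)=\kappa G(Z/\kappa)$.

(b) Put $\Pi=\Pi_{\mathcal V}$, $\bar A=A\Pi$ and $E=A-\bar A$. At $\bar A$, every term in the penalty is nonpositive, and $w=0$ is feasible. Hence $f(\bar A)=\frac12\|E\|^2$.

Let $w_{ij}=1/n_\alpha$ for $i,j\in V_\alpha$, and $w_{ij}=0$ across blocks. Then $L_w=I-\Pi$, so $w\in\mathcal W$. As in the dual certificate of Panahi et al. (2017) and Sun et al. (2021),
$$\langle E,X\rangle=\sum_{i<j}w_{ij}\langle\mathbf a_i-\mathbf a_j,\mathbf x_i-\mathbf x_j\rangle\le D\sum_{i<j}w_{ij}\|\mathbf x_i-\mathbf x_j\|.$$
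Also $\sum_{i<j}w_{ij}\|\mathbf x_i-\mathbf x_j\|^2=\|X(I-\Pi)\|^2\le\|X-\bar A\|^2$. Using this $w$ in (10), we get
$$f(X)-f(\bar A)\ge\tfrac12\|X-\bar A\|^2-\langle E,X\rangle+D\sum_{i<j}w_{ij}\|\mathbf x_i-\mathbf x_j\|-\frac D\Delta\|X-\bar A\|^2\ge\frac\kappa2\|X-\bar A\|^2 .$$

(c) On a line, place one point at $0$, $\lfloor(n-1)/2\rfloor$ points at $-D$, and the rest at $D$. The point at $0$ can join either side. In both cases the separation is at least $(2-1/\lceil n/2\rceil)D$. ∎

Part (c) shows that no clustering method can guarantee recovery below $(2-2/n)D$. The constant two in (10) is therefore asymptotically optimal.

## 6. Conclusion

We have determined how far the guarantee of Sun, Toh and Yuan for uniform weights can be improved by changing the norm. For a fixed number of clusters, the separation $n-1$ can be reduced to $(1+o(1))(\ln n)^{K-1}/(K-1)!$, and no further when the parameter is set from the diameter. Once $K\ge1+\log_2n$, their bound is optimal up to a factor of three. A bounded separation is impossible along the whole path of any symmetric seminorm, but a non-homogeneous convex penalty attains the optimal constant two.

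Two questions remain open. When $\gamma$ is chosen freely and $K\ge5$ is fixed, our lower bound $\ln n/\ln\ln n$ does not match the upper bound of order $(\ln n)^{K-1}$. We also do not know an efficiently computable seminorm that attains the optimal ratio for Euclidean distances in high dimension.
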